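# Nearest Neighbor Search in Product Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned representations often lie in a product of many simple spaces. The known general algorithms for nearest neighbor search in $\ell_p$-products lose a power of $\log\log n$ in the approximation factor. We reduce this loss to $1+\varepsilon$, for every fixed $p<\infty$ and any number of factors, whenever distances in the factors can be thresholded by classifiers of bounded Vapnik–Chervonenkis (VC) dimension. First, we prove that such classifiers can be combined into one for the product, whose complexity does not depend on the number of factors. Second, we show that linear classifiers yield polynomial space and polylogarithmic query time. This covers all products of Euclidean, spherical and hyperbolic spaces, of any dimensions and curvatures. Third, we obtain polynomial space and query time $n^\eta$, for every $\eta>0$, from arbitrary tabulated VC classes. Finally, we prove under the Strong Exponential Time Hypothesis (SETH) that unbounded shattering with a margin rules out such results. In particular, products of weighted graphs from a family admit every approximation factor above $1$ if the family excludes a minor, and no factor below $3$ otherwise.

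## 1. Introduction

A data point is frequently a tuple whose components have geometries of their own. Mixed-curvature embeddings place it in a product of Euclidean, spherical and hyperbolic spaces (Gu et al., 2019). A diffusion tensor image is a tuple of positive definite $3\times3$ matrices, and a trajectory in a road network is a tuple of vertices. The usual distance between tuples is the $\ell_p$-product metric
$$d(q,x)=\Big(\sum_{i=1}^k d_i(q_i,x_i)^p\Big)^{1/p},$$
which is the Riemannian product distance when $p=2$. Retrieval and nearest neighbor classification require searching $n$ such tuples without scanning them all, and without a cost exponential in $k$.

In $\ell_1$ and $\ell_2$, a $(1+\varepsilon)$-approximate nearest neighbor can be found with polynomial space and polylogarithmic query time (Indyk and Motwani, 1998; Kushilevitz et al., 2000). Search in general products was initiated by Indyk (2002, 2004). The general method for $\ell_p$-products, due to Andoni et al. (2009), loses a power of $\log\log n$ even when each factor can be searched exactly.

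Better results concern special cases. For products of lines with $p>2$, they give approximation $O(p)$ (Andoni et al., 2018; Kush et al., 2021), a sufficiently large absolute constant (Bao et al., 2024), and $p^{O(1)+\log\log p}$ with polylogarithmic query time (Krauthgamer and Petruschka, 2026). For a single high-dimensional hyperbolic space, Deng et al. (2026) obtain sublinear query time for factors above $1.59$. To our knowledge, it has remained open which products admit approximation $1+\varepsilon$, even for Riemannian products of hyperbolic planes and for Euclidean products of trees.

Our starting point is the work of Tabaghi et al. (2021) on classification. They build a classifier on a product by taking a vote among linear classifiers on the factors, and they bound its VC dimension factor by factor. Their bound grows with the total dimension. We show that, when the task is to threshold a distance, the vote can be made sparse: each point takes part in only a constant number of factor classifiers. The complexity of the vote then no longer depends on $k$. Boosting such votes gives the following results for fixed $p$ and $\varepsilon$.

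1. Products of space forms, and of spaces of positive definite matrices of fixed size, admit $(1+\varepsilon)$-approximate search with space $n^{\mathrm{poly}(1/\varepsilon)}$ and query time $\log^2 n$, up to factors polynomial in the dimension.
2. Products of finite metrics whose balls have bounded VC dimension admit $(1+\varepsilon)$-approximate search with polynomial space and query time $n^\eta\,\mathrm{poly}(k)$, for every $\eta>0$.
3. Under SETH, bounded VC dimension is also necessary for graph families with arbitrary edge weights, and for unweighted graphs of bounded diameter.

Section 2 defines the classifiers, starting from the Euclidean case, and Section 3 constructs them for individual factors. Section 4 contains the product theorem, the two search algorithms and the converse. Three of the longer proofs appear in the Appendix.

## 2. Distance Classifiers in Euclidean Space

In the *$c$-approximate nearest neighbor* problem, we preprocess a set $P$ of $n\ge2$ points of a metric space $(\mathcal M,d)$. For each fixed query $q\in\mathcal M$, we must return a point $x\in P$ that satisfies $d(q,x)\le c\,d(q,P)$ with probability at least $2/3$.

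We count operations on real numbers, including elementary functions, rounding of logarithms, and uniform and Gaussian sampling. A point is described by $D$ words and the space by $N\ge D$ words. A distance can be computed in time $\mathrm{poly}(D)$. A finite space is described by its distance table and has $D=1$. In a product, the values of $D$ and of $N$ add up. Hidden constants may depend on $p$, on the accuracy parameters and on the family of spaces, but not on $n$, $k$ or the particular space. We write $B(b,R)$ for a closed ball.

Suppose that we want to decide whether $\|q-x\|_2\le\rho$. Let $G$ be a matrix with $u$ rows and independent $\mathcal N(0,1/u)$ entries. For $z\ne0$, the ratio $\|Gz\|^2/\|z\|^2$ has mean $1$ and variance $2/u$. Unless the distance is close to $\rho$, we can therefore read the answer from the sign of
$$\|Gq-Gx\|^2-\rho^2=\big\langle(\|Gq\|^2-\rho^2,\,-2Gq,\,1),\ (1,\,Gx,\,\|Gx\|^2)\big\rangle. \tag{1}$$
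This is a linear classifier in constant dimension, with weights supplied by the query and features supplied by the data point. The next two definitions generalize it.

**Definition 1.** A *test* of size $v$ is a function of $(q,x)$ of one of two kinds.

- A *linear test* is $\mathbf 1[\langle w(q),\phi(x)\rangle>0]$, where $w(q),\phi(x)\in\mathbb R^v$.
- A *table test* is $\mathbf 1[\phi(x)\in W(q)]$. Here $\phi(x)$ is a ground element, and $W(q)$ is a member, of a finite set system of VC dimension at most $v$ that is stored as a table.

A *vote* of size $v$ is a function
$$h(q,x)=F_q\big(\tau_1(q,x),\dots,\tau_v(q,x)\big),$$
where the $\tau_a$ are tests of size $v$ and $F_q$ is a Boolean circuit with at most $v$ gates of fan-in two. The vote is *linear* if all of its tests are linear.

**Definition 2.** A family $\mathfrak M$ of metric spaces is *classifiable* if there is a function $v(\gamma)$ with the following property. Given $\mathcal M\in\mathfrak M$, an accuracy $\gamma\in(0,1/4]$, a center $b$, a radius $R>0$ and a threshold $\rho>0$, one can sample a vote $h$ of size $v(\gamma)$ such that
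$$\Pr\big[h(q,x)\neq\mathbf 1[d(q,x)\le\rho]\big]\le\gamma$$
for all $q,x\in B(b,R)$ with $|d(q,x)-\rho|>\gamma R$.

Sampling must take time $\mathrm{poly}(N)$. Computing $\phi(x)$, $w(q)$, $F_q$ and a pointer to $W(q)$ must take time $\mathrm{poly}(D)$. If the votes are linear, the family is *linearly classifiable*.

Both properties are preserved by rescaling the metrics and by taking finite unions of families. Weighted products with factors of several kinds therefore need no separate treatment.

## 3. Distance Classifiers in Factor Spaces

### 3.1 Spherical and Hyperbolic Spaces

The classifier (1) extends to nonzero curvature with one more feature. Projecting in the half-space model of hyperbolic space is an idea of Benjamini and Makarychev (2009).

**Proposition 1.** *The Euclidean, spherical and hyperbolic spaces of all dimensions and curvatures form a linearly classifiable family, with $v(\gamma)=O(\gamma^{-5})$.*

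**Proof.** Rescale so that the curvature is $0$, $1$ or $-1$. Use the unit sphere, and the half-space model with first coordinate $x_1>0$. In all three cases,
$$\|q-x\|_2=f(d(q,x))\,\omega(q)\,\omega(x),$$
where $(f(t),\omega(x))$ equals $(t,1)$, $(2\sin(t/2),1)$ or $(2\sinh(t/2),\sqrt{x_1})$, respectively. On the sphere we may assume $\rho<\pi$, since otherwise a constant vote works.

Let $d=d(q,x)\le2R$ satisfy $|d-\rho|>\gamma R$. The larger of $d$ and $\rho$ is at least $1+\gamma/2$ times the smaller. It follows that the larger of $f(d)$ and $f(\rho)$ is at least $1+\gamma^2/5$ times the smaller. In the Euclidean and hyperbolic cases, this holds because $f$ is convex and $f(0)=0$. On the sphere, take $\lambda=(1+\gamma/2)^{-1}$. The ratio $\sin(\lambda\theta)/\sin\theta$ increases on $(0,\pi/2]$, so it is at most $\sin(\lambda\pi/2)\le1-\gamma^2/5$.

Draw $G$ with $u=\lceil50\gamma^{-5}\rceil$ rows, and output $0$ exactly when
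$$\|Gq-Gx\|^2-f(\rho)^2\omega(q)^2\omega(x)^2>0.$$
This is a linear test of size $u+3$, and it is correct when $q=x$. Otherwise, Chebyshev's inequality shows that $\|G(q-x)\|^2/\|q-x\|^2$ is within $\gamma^2/5$ of $1$ with probability at least $1-\gamma$. On that event the output is correct. ∎

### 3.2 Positive Definite Matrices

The affine-invariant distance between positive definite $m\times m$ matrices is $d(Q,X)=(\sum_a\log^2\lambda_a)^{1/2}$, where the $\lambda_a$ are the eigenvalues of $Q^{-1}X$.

**Proposition 2.** *For fixed $m$, this space is linearly classifiable with $v(\gamma)=\mathrm{poly}(1/\gamma)$.*

**Proof.** In a ball of radius $R$ we have $|\log\lambda_a|\le2R$. Consider the thresholds $\sigma_l=\exp(l\gamma R/\sqrt m)$ for integers $|l|\le 1+2\sqrt m/\gamma$.

By Sylvester's law of inertia, the number of $\lambda_a$ above $\sigma_l$ is the number of positive eigenvalues of $X-\sigma_lQ$. The characteristic polynomial of that matrix has only real roots. Descartes' rule therefore determines this number from the signs of its coefficients. Each coefficient is a linear function of the monomials of degree at most $m$ in the entries of $X$, with weights that depend on $Q$. Two linear tests give its sign.

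These tests locate each sorted $\log\lambda_a$ to within $\gamma R/\sqrt m$, and hence $d(Q,X)$ to within $\gamma R$. There are $O(\gamma^{-m})$ possible locations, so a circuit of polynomial size can compare the estimate with $\rho$. ∎

### 3.3 Spaces of Bounded VC Dimension

The *ball dimension* of a metric space is the supremum, over $\rho$, of the VC dimension of $\{B(q,\rho):q\in\mathcal M\}$.

**Proposition 3.** *Every family of finite metrics of bounded ball dimension is classifiable. In particular, this holds for shortest-path metrics of connected graphs that exclude a fixed minor and have positive integer edge weights.*

**Proof.** The single table test $\mathbf 1[x\in B(q,\rho)]$ is always correct. The balls of an unweighted graph with no $K_r$ minor have VC dimension at most $r-1$ (Chepoi et al., 2007; Bousquet and Thomassé, 2015). We may assume $r\ge4$, so that subdividing edges creates no $K_r$ minor. Subdivision extends the bound to integer weights. ∎

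## 4. Nearest Neighbor Search in Product Spaces

Fix $p\in[1,\infty)$, and let $\Pi_p(\mathfrak M)$ be the family of all finite $\ell_p$-products of members of $\mathfrak M$. We first show that classifiability passes from $\mathfrak M$ to $\Pi_p(\mathfrak M)$. We then turn classifiers into search algorithms.

### 4.1 Complexity of Classifiers in Product Spaces

Any number of votes can be combined at bounded cost, provided that each point takes part in only a few of them.

**Lemma 1.** *Let $h_1,\dots,h_J$ be votes of size $v$. Suppose that each query $q$ has a list $Q(q)$, and each data point $x$ has a list $X(x)$, of at most $T$ distinct indices in $[J]$. If entry $a$ of $Q(q)$ and entry $a'$ of $X(x)$ are the same index $j$, put $E_{aa'}=1$ and $H_{aa'}=h_j(q,x)$. Otherwise put $E_{aa'}=H_{aa'}=0$.*

*All of these bits can be computed from $O(T^2v)$ tests of size $v+1$, by a circuit with $O(T^2v)$ gates that depends only on $q$. If the $h_j$ are linear, so are the tests.*

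**Proof.** Pad query lists with $0$ and data lists with $-1$. Fix $a,a'$, and let $j,j'$ be the corresponding entries. Since $j-j'=\langle(j,-1),(1,j')\rangle$, two linear tests determine $E_{aa'}$.

Add dummy tests so that every vote has $v$ linear tests and, unless all votes are linear, $v$ table tests. For each test position, form a new test from the query side of $h_j$ and the data side of $h_{j'}$. Use arbitrary values for padded entries. When $j=j'$, these are the tests of $h_j$, and the query knows the circuit to apply to them. When $j\ne j'$, the circuit ignores them.

The new table tests use the disjoint union of the original set systems. A nonempty set shattered by this union lies in one ground set, and the corresponding system cuts out all of its nonempty subsets. Removing one element leaves a set shattered by that system. Hence the union has VC dimension at most $v+1$. ∎

**Theorem 1.** *If $\mathfrak M$ is classifiable, then so is $\Pi_p(\mathfrak M)$. The same holds for linear classifiability. If $v(\gamma)$ is polynomial in $1/\gamma$ for the factors, it is polynomial for the products.*

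**Proof.** Rescale so that $R=1$, and set
$$\kappa=(\gamma/2)^p,\qquad \xi=\frac{\gamma\kappa}{30p},\qquad t=\Big\lceil\frac{12}{\gamma\kappa^2}\Big\rceil,\qquad T=\Big\lceil\frac{6t}{\gamma\xi^{p}}\Big\rceil .$$
None of these numbers depends on $k$. Fix $q,x\in B(b,1)$. Write $d=d(q,x)\le2$ and $d_i=d_i(q_i,x_i)$.

*An ideal count.* Create $t$ indices for each factor. Below, $i$ always denotes the factor of the index $j$. For each $j$, independently draw $\rho_j$ so that $(\rho_j/2)^p$ is uniform on $(0,1]$. The count
$$Z=\sum_j\mathbf 1[d_i>\rho_j]$$
has mean $t(d/2)^p$ and variance at most $t$.

*A sparse substitute.* Call $j$ *active* for a point $z$ if $d_i(z_i,b_i)>\xi\rho_j$. For $z\in B(b,1)$, the expected number of active indices is at most
$$t\sum_i\Big(\frac{d_i(z_i,b_i)}{2\xi}\Big)^p\le t\xi^{-p}. \tag{2}$$
Let $\alpha_j(z)=\mathbf 1[d_i(z_i,b_i)>\rho_j]$. This bit vanishes when $j$ is inactive for $z$.

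For each $j$, sample a vote $h_j$ on factor $i$ with center $b_i$, radius $\rho_j/\xi$, threshold $\rho_j$ and accuracy $\xi^{p+1}$. Define $\widehat Z=\sum_je_j$, where
$$e_j=\begin{cases}1-h_j(q_i,x_i)&\text{if $j$ is active for both $q$ and $x$},\\ \alpha_j(q)+\alpha_j(x)&\text{otherwise}.\end{cases}$$

We claim that $e_j=\mathbf 1[d_i>\rho_j]$ unless one of the following events occurs:

- (a) $|d_i-\rho_j|\le\xi\rho_j$;
- (b) $q_i$ or $x_i$ lies outside $B(b_i,\rho_j/\xi)$;
- (c) $j$ is active for both points, neither (a) nor (b) holds, and $h_j$ errs.

If $j$ is inactive for both points, then $d_i\le2\xi\rho_j\le\rho_j$ and $e_j=0$. If it is active for exactly one point, replacing the other point by $b_i$ changes $d_i$ by at most $\xi\rho_j$. A wrong answer then forces (a). If it is active for both points, the claim is immediate.

We now bound the expected number of indices of each type. Event (a) requires $d_i/(1+\xi)\le\rho_j\le d_i/(1-\xi)$. Since $p\xi\le1/2$, it contributes at most
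$$t\sum_i(d_i/2)^p\big((1-\xi)^{-p}-(1+\xi)^{-p}\big)\le3p\xi t.$$
Event (b) contributes at most $2t(\xi/2)^p\le\xi t$.

Outside (a) and (b), Definition 2 applies to $h_j$, because its margin is $\xi^{p}\rho_j\le\xi\rho_j$. Conditioning on the radii and using (2), event (c) contributes at most $\xi^{p+1}\cdot t\xi^{-p}=\xi t$. Therefore
$$\mathbb E|\widehat Z-Z|\le5p\xi t. \tag{3}$$

*The vote.* Let each point list its first $T$ active indices. If neither list is truncated, then
$$\widehat Z=\sum_{j\in Q(q)}\alpha_j(q)+\sum_{j\in X(x)}\alpha_j(x)+\sum_{j\in Q(q)\cap X(x)}\big(1-h_j(q_i,x_i)-\alpha_j(q)-\alpha_j(x)\big).$$
Define $h(q,x)=1$ when the right-hand side is at most $t(\rho/2)^p$.

The bits $\alpha_j(q)$ can be built into the circuit. For each position in $X(x)$, the bit $\alpha_j(x)$ is a linear test with constant weight. Lemma 1 supplies the remaining bits. Thus $h$ is a vote of size $\mathrm{poly}(T,v(\xi^{p+1}))$, and it is linear if the $h_j$ are. There are $tk$ indices, so the time bounds of Definition 2 hold.

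*The error.* Each of the following events has probability at most $\gamma/3$:

- one of the two lists is truncated, by (2) and Markov's inequality;
- $|Z-\mathbb EZ|>\kappa t/2$, by Chebyshev's inequality;
- $|\widehat Z-Z|>\kappa t/2$, by (3) and Markov's inequality.

If $|d-\rho|>\gamma$, then $|d^p-\rho^p|\ge|d-\rho|^p$ gives $|\mathbb EZ-t(\rho/2)^p|>\kappa t$. The vote is therefore correct outside these three events. ∎

**Remark.** Constant-size sketches, which underlie the algorithm of Kushilevitz et al. (2000), have no such closure property. The line has constant-size distance sketches, but its $\ell_p$-powers with $p>2$ do not (Bar-Yossef et al., 2004). The proof above avoids this obstruction by using the center $b$.

### 4.2 A Weak Learner for the Nearest Neighbor

We take the centers from the data. A small random sample either contains a good answer or yields a classifier that keeps the nearest neighbor and rejects most other points.

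**Lemma 2.** *Let $\mathcal M$ belong to a classifiable family, and let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$. Given a distribution $\mu$ on a finite set $Y\subseteq\mathcal M$, one can sample a set $S\subseteq Y$ of at most $\lceil2/\beta\rceil$ points and a vote $h$ on $\mathcal M\times Y$ such that, for all $q\in\mathcal M$ and $x^*\in Y$,*
$$\mathbb E\,\mu\{x:h(q,x)=1\}\le\beta, \tag{4}$$
$$\Pr\big[d(q,S)>(1+\varepsilon)d(q,x^*)\ \text{ and }\ h(q,x^*)=0\big]\le\beta. \tag{5}$$
*The vote has size $v_0=\mathrm{poly}(1/\varepsilon,1/\beta,v(\gamma))$, where $\gamma=\min\{\beta/2,\varepsilon/25\}$. It is linear if the family is linearly classifiable. Sampling takes time $\mathrm{poly}(N|Y|)$, and computing the query side takes time $\mathrm{poly}(D)+O(\log|Y|)$.*

**Proof.** Draw $S=\{b_1,\dots,b_u\}$ independently from $\mu$, with $u=\lceil2/\beta\rceil$. Put $\Delta_l=(1+\varepsilon/4)^l$ for $l\in\mathbb Z$. Give each $x\in Y$ the list
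$$X(x)=\{(a,l):\varepsilon\Delta_l/2\le d(x,b_a)\le3\Delta_l\},$$
which has $\mathrm{poly}(u/\varepsilon)$ entries. For each pair $(a,l)$ that occurs in some list, sample a vote $h_{a,l}$ with center $b_a$, radius $3\Delta_l$, threshold $(1-\varepsilon/8)\Delta_l$ and accuracy $\gamma$.

The query selects its closest sample $b_a$ and the scale $l$ with $\Delta_l\le d(q,S)<\Delta_{l+1}$. It looks up this pair by binary search. Set $h(q,x)=h_{a,l}(q,x)$ if $(a,l)\in X(x)$. Set $h(q,x)=0$ otherwise, and also when $d(q,S)=0$. Lemma 1 gives the size bound.

Condition on $S$, and assume $d(q,S)>0$. The margin of $h_{a,l}$ is $3\gamma\Delta_l<\varepsilon\Delta_l/8$. Hence a point with $d(q,x)\ge d(q,S)$ is accepted with probability at most $\gamma$. By symmetry, a fresh sample from $\mu$ is strictly closer to $q$ than all of $S$ with probability at most $1/(u+1)$. This proves (4).

Now suppose that $d(q,S)>(1+\varepsilon)d(q,x^*)$. Then
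$$d(q,x^*)\le(1-\varepsilon/2)\,d(q,S)\le(1-\varepsilon/4)\Delta_l .$$
The triangle inequality gives $\varepsilon\Delta_l/2\le d(x^*,b_a)\le3\Delta_l$. So $(a,l)\in X(x^*)$, and $x^*$ is accepted with probability at least $1-\gamma$. This proves (5). ∎

### 4.3 A Search Algorithm for Linear Classifiers

To boost Lemma 2 within polynomial space, we must describe the accepted set with a constant number of bits. For linear tests, the following form of Clarkson's (1987) sampling lemma does this. Appendix A proves it without any general position assumption.

**Lemma 3.** *Let $\mu$ be a distribution on a finite set $Y$, let $\phi:Y\to\mathbb R^v$, and let $\delta\in(0,1)$. There are $K=(2v/\delta)^{O(v^2)}$ relatively open simplicial cones that cover $\mathbb R^v$ and have the following property. On each cone, $\operatorname{sgn}\langle\cdot,\phi(x)\rangle$ is constant for all $x$ outside a set of measure at most $\delta$. The cones can be found in expected time $\mathrm{poly}(K|Y|)$.*

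> **Algorithm 1: Boosted nearest neighbor search**
>
> Set $\beta=1/10$ and $L=\lceil7\ln(10n)\rceil$.
>
> **Preprocessing.** Build a tree of depth $L$. Each node assigns weights to $P$, and all weights at the root equal $1$. At an internal node, let $\mu$ be the normalized weights and proceed with fresh randomness.
>
> 1. Sample $(S,h)$ by Lemma 2.
> 2. Apply Lemma 3 to each of the $v_0$ tests, with $\delta=\beta/v_0$.
> 3. Create a child for each choice of one cone per test and one circuit $F$ with at most $v_0$ gates.
> 4. For a given child, call $x$ *settled* if its sign is constant on each chosen cone. Let $C$ consist of the unsettled points and the settled points that $F$ accepts. The child doubles the weights in $C$.
>
> **Query.** At each node, measure the distances from $q$ to $S$. Move to the child given by $F_q$ and by cones that contain the vectors $w(q)$. Return the closest point seen.

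**Theorem 2.** *For every linearly classifiable family and every $\varepsilon\in(0,1]$, Algorithm 1 solves the $(1+\varepsilon)$-approximate nearest neighbor problem. Its query time is $\mathrm{poly}(D)\log^2n$. Its space and expected preprocessing time are $n^s\,\mathrm{poly}(N)$ for a constant $s$. If $v(\gamma)$ is polynomial in $1/\gamma$, then $s=\mathrm{poly}(1/\varepsilon)$.*

**Proof.** A node has $2^{\mathrm{poly}(v_0)}$ children, so the tree has $n^{\mathrm{poly}(v_0)}$ nodes. The resource bounds now follow from Lemmas 2 and 3.

Fix $q$ and a nearest neighbor $x^*$. At each step of the query path, $C$ contains $\{x:h(q,x)=1\}$ and exceeds it by measure at most $v_0\delta=\beta$. The total weight is multiplied by $1+\mu(C)$. By (4), applied conditionally at each step, the final total weight $\Omega$ satisfies
$$\mathbb E\,\Omega\le n(1+2\beta)^L.$$

Call a step *bad* if the event in (5) occurs. The expected number of bad steps is at most $\beta L$. If the algorithm fails, then $d(q,S)>(1+\varepsilon)d(q,x^*)$ at every step. Every step that is not bad then doubles the weight of $x^*$. Thus failure implies that at least $L/2$ steps are bad or that $\Omega\ge2^{L/2}$. By Markov's inequality, the failure probability is at most
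$$2\beta+n\big(1.2/\sqrt2\big)^L\le0.2+0.1<1/3. \qquad ∎$$

Propositions 1 and 2, together with Theorems 1 and 2, give the first result announced in the introduction.

**Corollary 1.** *Fix $p$, $m$ and $\varepsilon$. Consider an $\ell_p$-product of any number of factors. Each factor is a space form of any dimension and curvature, or a space of positive definite matrices of size at most $m$. Then $(1+\varepsilon)$-approximate nearest neighbor search is possible with space and expected preprocessing time $n^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(D)$, and with query time $\mathrm{poly}(D)\log^2n$.*

Theorem 1 can be iterated. The corollary therefore extends to products nested to a fixed depth, such as the mixed norms $\ell_{p_1}(\ell_{p_2})$ with fixed finite exponents.

**Related work.** The random radii in Theorem 1 are a form of precision sampling (Andoni et al., 2011). Centering at a point that depends on the data is used for $\ell_p$ by Kush et al. (2021) and Bao et al. (2024). Random linear classifiers that err on a small fraction of inputs appear in the probabilistic dimension complexity of Kamath et al. (2020). Pruning with the closest point of a sample goes back to Clarkson (1988), and the doubling argument is that of Winnow (Littlestone, 1988). Braverman et al. (2021) use covers like those of Lemma 3 for distributed learning. The next subsection uses the packing bound of Dudley (1978) and a chaining decomposition from discrepancy theory (Matoušek, 1995).

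### 4.4 A Search Algorithm for VC Classes

Lemma 3 relies on the geometry of halfspaces. For an abstract VC class, we instead cover the accepted set by several pieces and search all of them. The piece at level $j$ holds an $O(2^{-j})$ fraction of the data and comes from a list of $2^{O(j)}$ possibilities. The first bound keeps the query time small, and the two together keep the space polynomial. The proof is in Appendix B.

**Theorem 3.** *For every classifiable family and all $\varepsilon,\eta\in(0,1]$, there is a constant $s$ such that $(1+\varepsilon)$-approximate nearest neighbor search is possible with space and preprocessing time $n^s\,\mathrm{poly}(N)$, and with query time $n^\eta\,\mathrm{poly}(D)$.*

By Theorem 1, this applies to arbitrary products of the spaces in Section 3.

**Remark.** We can split $P$ into groups of size $n^\theta$ and search every group. For small $\theta$, the space exponent is arbitrarily close to $1$ while the query exponent stays below $1$.

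### 4.5 Which Factors Can Be Searched

Say that points $x_1,\dots,x_t$ are *$c$-shattered* if there is a radius $\rho>0$ with the following property. For every $A\subseteq[t]$, some point $y_A$ satisfies $d(y_A,x_a)\le\rho$ for $a\in A$ and $d(y_A,x_a)\ge c\rho$ for $a\notin A$.

The next theorem is an application of the distributed PCP method (Abboud et al., 2017; Rubinstein, 2018). It is proved in Appendix C. It concerns the usual word RAM, and SETH is assumed for randomized algorithms.

**Theorem 4.** *Assume SETH. Suppose that the members of $\mathfrak M$ contain arbitrarily large $c_0$-shattered sets. Let $1\le c<c_0$, $s\ge1$ and $\eta\in(0,1)$. Then there is a space $\mathcal M\in\mathfrak M$ for whose $\ell_p$-powers $\mathcal M^k$ no $c$-approximate nearest neighbor structure has preprocessing time $n^s\mathrm{poly}(k)$ and query time $n^{1-\eta}\mathrm{poly}(k)$.*

Call a factor $c$ *attainable* for $\mathfrak M$ if $c$-approximate search in $\Pi_p(\mathfrak M)$ is possible with polynomial preprocessing time and query time $n^{1-\Omega(1)}\mathrm{poly}(D)$.

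**Corollary 2.** *Assume SETH, and let $\mathcal G$ be a family of connected graphs.*

1. *Let $\mathfrak M$ consist of the graphs in $\mathcal G$ with arbitrary positive integer weights. If $\mathcal G$ excludes a minor, then every $c>1$ is attainable. Otherwise no $c<3$ is attainable.*
2. *Let $\mathfrak M$ consist of the unweighted graphs in $\mathcal G$, and suppose that their diameters are bounded. Then every $c>1$ is attainable if and only if their ball dimensions are bounded.*

**Proof.** The positive claims follow from Proposition 3 and Theorems 1 and 3, and they do not use SETH.

Suppose that $\mathcal G$ excludes no minor. For each $t$, some graph in $\mathcal G$, with vertex set $V$, has as a minor the incidence graph between $[t]$ and its subsets. Give weight $1$ to the edges inside branch sets. Give weight $\Lambda$ to one edge for each incidence, and weight $3\Lambda$ to all other edges. Choose $x_a$ and $y_A$ in the corresponding branch sets.

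If $a\in A$, their distance is at most $\Lambda+|V|$. If $a\notin A$, a path between them uses an edge of weight $3\Lambda$ or at least three edges of weight $\Lambda$. For large $\Lambda$, this gives $c_0$-shattered sets for any $c_0<3$, and Theorem 4 applies.

For the second claim, let $\Delta$ bound the diameters. A set of at least two points shattered by balls of one radius is shattered at an integer radius in $[1,\Delta]$. It is therefore $(1+1/\Delta)$-shattered, and Theorem 4 applies again. ∎

**Remark.** For arbitrary families of metrics, a gap remains between the two conditions. We have not shown that an approximation scheme follows merely from the absence of large $c$-shattered sets for every $c>1$. We have also not optimized the space exponents, whose degree in $1/\varepsilon$ grows with $p$.

## Appendix A. Proof of Lemma 3

We may assume $v\ge2$. Draw $r$ points independently from $\mu$. Let $A$ be the list of their feature vectors, followed by the $v$ standard basis vectors.

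A *ray* is a unit vector orthogonal to $v-1$ linearly independent entries of $A$. A *candidate* is the set of strictly positive combinations of at most $v$ linearly independent rays. The empty combination gives $\{0\}$. The sign of $\langle\cdot,z\rangle$ is nonconstant on a candidate exactly when two of its rays give strictly opposite signs. A candidate is *clean* if this happens for no $z\in A$.

The clean candidates cover $\mathbb R^v$. Indeed, given $w$, consider the closed cone of all $w'$ such that, for every $z\in A$,
$$\langle w,z\rangle\ge0\Rightarrow\langle w',z\rangle\ge0,\qquad \langle w,z\rangle\le0\Rightarrow\langle w',z\rangle\le0 .$$
This cone is pointed because $A$ spans $\mathbb R^v$, so it is generated by rays. By Carathéodory's theorem, $w$ is a strictly positive combination of at most $v$ linearly independent generators. The candidate that they span is clean.

A ray is specified by $v-1$ positions in $A$ and a sign. Candidates therefore have at most $K=(2(r+v)^{v-1}+1)^v$ descriptions. Fix one description and condition on the at most $v^2$ entries that it uses. Suppose that the points with nonconstant sign on the resulting candidate have measure greater than $\delta$. Then the candidate is clean with probability at most $(1-\delta)^{r-v^2}$.

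For a suitable $r=\mathrm{poly}(v/\delta)$, we have $K(1-\delta)^{r-v^2}\le1/2$. With probability at least $1/2$, all clean candidates therefore have the required property. We check this by enumeration and resample if it fails. ∎

## Appendix B. Proof of Theorem 3

Put $\theta=\eta/3$. Choose an integer $j_0\ge4$, and then $\beta>0$, such that
$$\sum_{j\ge j_0}(3\cdot2^{-j})^\theta\le\frac12,\qquad \beta(1+2^{j_0})\le1-2^{-\theta}. \tag{6}$$
These choices depend only on $\eta$. Let $v_0$ be the size given by Lemma 2.

We build a tree whose nodes are labeled by nonempty subsets of $P$, with $P$ at the root. Consider a node $Y$ with $m=|Y|$. If $m<2^{j_0}$, it is a leaf and queries scan it. Otherwise we sample $(S,h)$ by Lemma 2, with $\mu$ uniform on $Y$ and with fresh randomness.

**Listing the accepted sets.** Choose a weight vector for each linear test, a table row for each table test, and a circuit with at most $v_0$ gates. Each such choice accepts a subset of $Y$. Let $\mathcal F$ be the family of these subsets. It contains $A_q=\{x\in Y:h(q,x)=1\}$ for every query $q$.

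By the Sauer–Shelah lemma, each test has at most $(2u)^{v_0}$ patterns on $u$ points. Counting the circuits as well, $\mathcal F$ has at most $(2u)^\nu$ traces on any $u$ points, where $\nu=O(v_0^2)$.

We can list $\mathcal F$ in time $m^{O(1)}\mathrm{poly}(N)$, with an exponent that depends on $v_0$. For a table test, store the identifier of the pattern of each row. For a linear test, use point location among $m$ hyperplanes in fixed dimension, which takes polynomial preprocessing time and $O(\log m)$ query time (Dobkin and Lipton, 1976). A table indexed by the pattern identifiers and the circuit then locates $A_q$ in time $\mathrm{poly}(D)+O(\log m)$.

**Packing.** For $j_0\le j\le j_1:=\lfloor\log_2m\rfloor+1$, greedily choose a maximal subfamily $\mathcal F_j\subseteq\mathcal F$ whose members pairwise differ in more than $2^{-j}m$ points. Let $K=|\mathcal F_j|\ge2$.

A sample of $u=\lceil2^{j+1}\ln K\rceil$ uniform points fails to distinguish a given pair with probability at most $K^{-2}$. Some sample therefore distinguishes all pairs, and
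$$K\le(2u)^\nu\le(2^{j+3}\ln K)^\nu .$$
Since $\ln K\le2\nu K^{1/(2\nu)}$, it follows that
$$|\mathcal F_j|\le(2^{j+4}\nu)^{2\nu}\le2^{\lambda j},\qquad \lambda=2\nu(5+\log_2\nu). \tag{7}$$

**Children.** Let $A\in\mathcal F$ satisfy $|A|\le2^{-j_0}m$. By maximality, we can choose $A_j\in\mathcal F_j$ with $|A\triangle A_j|\le2^{-j}m$. In particular, $A_{j_1}=A$. Define the *pieces* of $A$ by
$$C_{j_0}=A_{j_0},\qquad C_j=A_j\setminus A_{j-1}\quad(j_0<j\le j_1).$$
They cover $A$, and $|C_j|\le3\cdot2^{-j}m$. By (7), at most $2^{2\lambda j}$ distinct pieces occur at level $j$ as $A$ varies. The distinct nonempty pieces are the children of $Y$. For each $A$, we store pointers to its pieces.

A query at $Y$ first measures its distances to $S$. If $|A_q|>2^{-j_0}m$, this branch stops. Otherwise the query visits all nonempty pieces of $A_q$. At the end, it returns the closest point seen.

**Space.** Choose $\sigma\ge4\lambda+2$ large enough that building a node costs at most $m^\sigma\mathrm{poly}(N)$. For $j\ge4$ we have $3\cdot2^{-j}\le2^{-j/2}$, and hence
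$$\sum_{C\text{ child of }Y}|C|^\sigma\le m^\sigma\sum_{j\ge4}2^{2\lambda j-\sigma j/2}\le m^\sigma/2 .$$
The whole tree therefore costs at most $2n^\sigma\mathrm{poly}(N)$.

**Query time.** At each node, a query visits at most one child per level $j$. By (6), the sum of $|Y|^\theta$ over visited nodes at least halves from one depth to the next. Thus at most $2n^\theta$ nodes are visited.

**Success.** Let $x^*$ be a nearest neighbor of $q$ in $P$. We show by induction that a search from a node $Y\ni x^*$ sees a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $|Y|^{-\theta}$. This is clear at a leaf.

At an internal node, (4) gives $\Pr[|A_q|>2^{-j_0}m]\le\beta2^{j_0}$. Combining this with (5) and (6), with probability at least $2^{-\theta}$ either $S$ contains a good answer or $x^*$ lies in a visited child. That child has at most $m/2$ points and uses fresh randomness. The success probability is therefore at least $2^{-\theta}(m/2)^{-\theta}=m^{-\theta}$.

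Finally, use $\lceil2n^\theta\rceil$ independent trees. The failure probability is at most $e^{-2}<1/3$. The total query time is $O\big(n^{2\theta}(\mathrm{poly}(D)+\log n)\big)$, which is at most $n^\eta\mathrm{poly}(D)$. The theorem follows with $s=\sigma+1$. ∎

## Appendix C. Proof of Theorem 4

We use two published results.

**Fact 1** (Williams, 2005). *Assume SETH. For every $\delta>0$ there is a constant $C$ such that the following problem cannot be solved in time $O(n^{2-\delta})$. Given two families of $n$ subsets of $[m]$, where $m=C\log n$, decide whether some set of the first family is disjoint from some set of the second.*

**Fact 2** (Rubinstein, 2018). *For $2\le T\le m$, there is a computationally efficient protocol for deciding whether two subsets of $[m]$, held by Alice and Bob, are disjoint. Merlin sends Alice $O(m\log T/T)$ bits. The players toss $O(\log m)$ public coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message from Merlin makes Alice accept with probability $1$. Otherwise, she accepts each message from Merlin with probability at most $1/2$.*

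Put $\theta=1/(2s)$ and $\delta=\theta\eta/3$, and take $C$ from Fact 1. Choose a constant $T$ such that Merlin has at most $n^\delta$ possible messages for large $n$. Choose a constant $u$ with $(1-2^{-u})^{1/p}c_0>c$.

Repeat the coin tosses and Bob's message $u$ times independently, and let Alice accept only if she accepts every round. The coin tosses now have $k=\mathrm{polylog}(n)$ outcomes. Bob's combined message lies in a set $[t]$ of constant size. Choose $\mathcal M\in\mathfrak M$ with $c_0$-shattered points $x_1,\dots,x_t$, witnesses $y_A$ and radius $\rho$.

We map an instance of Fact 1 to $\mathcal M^k$, with one coordinate for each outcome of the coins.

- Each of Bob's sets becomes a data point. Its coordinate is $x_a$, where $a$ is the message that he sends on that outcome.
- Each pair consisting of one of Alice's sets and a message from Merlin becomes a query. Its coordinate is $y_A$, where $A$ is the set of Bob's messages that she accepts on that outcome.

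There are $n$ data points and at most $n^{1+\delta}$ queries. If a disjoint pair exists, some query is within distance $k^{1/p}\rho$ of a data point. Otherwise, every distance between a query and a data point is at least
$$\big((1-2^{-u})k\big)^{1/p}c_0\rho>c\,k^{1/p}\rho .$$
Thus $c$-approximate answers to all queries decide the instance.

Suppose that the data structure in the statement exists. Split the data into groups of size $n^\theta$, and build $O(\log n)$ independent structures for each group. With high probability, every query then receives a correct answer. Up to polylogarithmic factors, the total time is
$$n^{1-\theta}\,n^{\theta s}+n^{1+\delta}\,n^{1-\theta}\,n^{\theta(1-\eta)}\le n^{3/2}+n^{2-2\delta}.$$
Since $\delta\le1/6$, this contradicts Fact 1. ∎
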